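# SHORTEST-PATH MOTION AMONG SEPARATED CONVEX POLYHEDRA IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Let two points and any number of convex polyhedra, with $n$ elements in all, lie in the unit ball of three-dimensional space, at least $20\sigma$ apart from one another. We show that, after each of them undergoes an independent random rigid motion of size $\sigma$, the shortest obstacle-avoiding path between the two points can be found exactly, on a real RAM, in expected time polynomial in $n$ and $1/\sigma$. Without the random motions the problem is NP-hard, even for $\sigma=\Omega(1/n)$.

*Keywords:* Shortest path, convex obstacle, smoothed analysis

## 1. Introduction

We consider the problem of joining two points of three-dimensional space by a shortest path that avoids a set of disjoint convex polyhedra. For arbitrary polyhedra, Papadimitriou [12] showed how to come within a factor $1+\varepsilon$ of the optimum in time polynomial in the input size and $1/\varepsilon$. He asked how hard the exact problem is, and suggested that worst-case analysis gives too pessimistic a view of methods based on subdivision.

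The worst case has turned out to be bad. Canny and Reif [5] proved the exact problem NP-hard, and Mitchell and Sharir [10] did so for stacked rectangles. The known exact algorithms are singly exponential in general [13], and take time $n^{O(k)}$ for $k$ convex polyhedra [17]. The later approximation schemes, such as [2,6,7], still take time polynomial in $1/\varepsilon$, which is exponential in the number of digits required. Convex obstacles already give a rich geometry: every finite metric can be realized among them with arbitrarily small distortion [8].

Fast convergence is known when the choice among routes is easy. Burago, Grigoriev and Slissenko [4] treat skew lines visited in a prescribed order. Closest to our work, Sellen, Choi and Yap [16] refine Papadimitriou's subdivision incrementally. Their time is polynomial in $\log(1/\varepsilon)$, but it also depends polynomially on the inverse of the gap between the shortest and second shortest paths.

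In this paper we show that, for separated convex obstacles, the hardness disappears under slight errors of placement. We use the smoothed analysis of Spielman and Teng [19]. An adversary places the obstacles and the two endpoints in the unit ball, at least $20\sigma$ apart. Each is then translated and rotated at random by at most $\sigma$. The shapes are not perturbed. Up to the constant, the separation is just what is needed to keep the obstacles from colliding. In *expected* time polynomial in $n$ and $1/\sigma$, we can then

* find the sequence of edges and vertices at which a shortest path bends;
* decide whether its length is at most a number fixed in advance; and
* for a further factor polynomial in $\log(1/\varepsilon)$, produce a path with relative error at most $\varepsilon$.

The answers are always correct. We count operations on a real RAM with square roots.

The algorithm repeatedly halves a grid and discards the parts that cannot carry the shortest path. Such refinement is used in [16], and the idea of making the discretization error quadratic comes from [12, Section 3]. The difficulty is to bound what survives. The isolation methods for discrete problems [3,11] require a linear objective with independent coefficients, which we do not have. Instead, we treat a point of a nearly shortest path as a hinge, and rotate about it all the obstacles that matter to one side of the path. (The move resembles the pivot of a self-avoiding walk [9].) This preserves the measure on scenes, but almost always puts a kink in the path. It follows that the expected number of surviving grid elements is bounded independently of the fineness of the grid.

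Section 2 gives the algorithm and this analysis. Section 3 extracts the exact answers. Section 4 shows that the same scenes are NP-hard without the perturbation, and Section 5 discusses the limits of the method.

## 2. The algorithm

We are given two points $s,t$ and $k-2$ convex polyhedra with nonempty interiors, the *obstacles*. We call all $k$ objects *bodies*. They have $n\ge k$ vertices, edges and faces in total. A point or path is *free* if it misses the interiors of the obstacles, and $d(p,q)$ is the length of a shortest free path from $p$ to $q$. Such a path is a broken line that bends only at edges and vertices [18].

Initially the bodies lie in the unit ball and are at least $20\sigma$ apart, so $\sigma\le 1/10$. Each body contains a reference point $o$, and is moved by $p\mapsto o+u+R(p-o)$. Here $u$ is uniform in the ball of radius $\sigma$, and $R$ is uniform, for the invariant measure, among the rotations of angle at most $\sigma$. All choices are independent.

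A *scene* is a choice of the $k$ motions. Let $\Omega\subset\Omega'\subset\Omega''$ be the sets of scenes in which all lengths $|u|$ and all angles are at most $\sigma$, $\sigma+\sigma/(2k)$ and $\sigma+\sigma/k$, respectively. Let $\nu$ be the product of the measures $du\,dR$, scaled so that $\nu(\Omega)=1$. It is preserved when a further fixed rigid motion is applied to any body. The rotations of angle at most $\tau$ have measure $(\tau-\sin\tau)/\pi$, and $(\tau-\sin\tau)/\tau^3$ is decreasing. Hence
$$\nu(\Omega'')\le(1+1/k)^{6k}\le e^6 .$$

All scenes below belong to $\Omega''$. Their bodies are at least $11\sigma$ apart and lie within distance $3/2$ of the origin. Let $V$ be the ball of radius $2$ about the origin, and put
$$D=7k,\qquad \kappa=\sigma^2/(4D).$$
Free points $p,q\in V$ satisfy $d(p,q)\le D$: follow the segment $pq$, and go around each obstacle along a plane section, at a cost of at most $2\pi$.

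We shall often use the following *locality* property. If free points $p,q$ are within $7\sigma$ of a body $K$, then the convex hull of $K\cup\{p,q\}$ meets no other body. So the shortest paths from $p$ to $q$ are those around $K$ alone, and they lie in this hull.

A point of $V$ is *clear* if it is at least $\sigma$ from every body. A pair $(a,b)$ is an *arc* if

* $a$ is clear or equal to $s$, $b$ is clear or equal to $t$, and $|a-b|\ge\sigma/2$; and
* either $ab$ is a free segment of length at most $4\sigma$, or $a$ and $b$ are within $6\sigma$ of the same body.

A *chain* is a sequence $s,a_1,\dots,a_m,t$ whose consecutive pairs are arcs. Its length is the sum of the distances $d$ over these arcs.

**Lemma 1.** *In $O(n\log n)$ time we can test whether $(a,b)$ is an arc and, if so, find a shortest path from $a$ to $b$.*

**Proof.** The test takes linear time, and so does the case in which $ab$ is free. Otherwise $ab$ passes through the interior of an obstacle $K$ that is within $6\sigma$ of both points. Let $C$ be the convex hull of $K\cup\{a,b\}$. Every interior point of $C$ lies on a segment from $a$ or $b$ to an interior point of $K$. If a shortest path contained such a point, it would follow this segment, say from $a$, up to the surface of $K$. All free points near the point of impact are visible from $a$, so the path could not bend there, and would enter $K$.

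Thus the path lies on the surface of $C$, which is free. A shortest path on the surface of a convex polyhedron can be found in $O(n\log n)$ time [15]. □

The *grid planes* are those on which some coordinate is a multiple of $\sigma/2$. For $h\le\sigma/10$, put $\Delta_h=2Dh^2/\sigma^2$.

**Lemma 2.** *Every shortest path from $s$ to $t$ contains, in order, points $z_1,\dots,z_m$ of the grid planes, $m\ge2$, with the following property. If $|a_i-z_i|\le h\le\sigma/10$ for all $i$, then $s,a_1,\dots,a_m,t$ is a chain of length at most $d(s,t)+\Delta_h$.*

**Proof.** Consider the complete pieces of the path between arc lengths $2j\sigma$ and $(2j+1)\sigma$, for $j=0,1,\dots$. There are at most $D/\sigma$ of them. Call a piece *good* if it stays at least $2\sigma$ from all bodies, and *bad* otherwise. A good piece is a segment of length $\sigma$, so it meets a grid plane. Choose one such point $z_i$ in each good piece.

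Points of consecutive pieces are within $3\sigma$ of each other. Hence all pieces in a run of bad ones are bad because of the same body, and the adjacent good pieces are within $5\sigma$ of that body. The first piece is bad because of $s$, and the last because of $t$. Since $|s-t|\ge11\sigma$, we get $m\ge2$. The $z_i$ are at least $\sigma$ apart along the path. They are therefore at least $\sigma$ apart in space, since each is the center of a free ball of radius $2\sigma$. It follows that the $a_i$ form a chain.

Now replace the segment of length $\sigma$ centered at $z_i$ by two segments through $a_i$. By the parallelogram law, their total length is at most $\sqrt{\sigma^2+4h^2}\le\sigma+2h^2/\sigma$. The replaced segments do not overlap, so the total increase is at most $\Delta_h$. □

The algorithm works in rounds, with $h=\sigma/10,\sigma/20,\dots$. In each round the grid planes are tiled by squares of side $h$, and we hold a list of ordered pairs of squares. The first list contains all pairs of squares that meet $V$. A round has three steps.

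1. Discard the pairs whose centers $(a,b)$ do not form an arc. Make a directed graph of the remaining arcs, together with all arcs from $s$ to one of their centers or from one of their centers to $t$. Give each arc its length $d$.
2. Run Dijkstra's algorithm from $s$, and backwards from $t$. Let $U$ be the distance from $s$ to $t$ in the graph. *Keep* a pair if its arc lies on a walk from $s$ to $t$ of length at most $U+\Delta_h$.
3. Replace each kept pair by the sixteen pairs of its quarter squares.

**Lemma 3.** *In every round $d(s,t)\le U\le d(s,t)+\Delta_h$, and the centers of every kept pair satisfy*
$$d(s,a)+d(a,b)+d(b,t)\le d(s,t)+2\Delta_h .$$

**Proof.** Every walk in the graph gives a free path, so $U\ge d(s,t)$. Fix a nested sequence of squares containing each $z_i$ of Lemma 2. If the pairs for $(z_i,z_{i+1})$ are all in the list, their centers form a walk of length at most $d(s,t)+\Delta_h\le U+\Delta_h$. So they are all kept, and the bound on $U$ follows by induction. The last claim follows from the rule for keeping a pair. □

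To count the kept pairs we need three geometric facts. First, suppose that a free path from $s$ to $t$ has length at most $d(s,t)+\Delta$, and is straight for a distance $\sigma/2$ on each side of a clear point. Let $v,w$ be its unit directions before and after that point. Cutting the corner saves $\sigma-\frac\sigma2|v+w|\ge\sigma|v-w|^2/8$. Therefore
$$|v-w|^2\le 8\Delta/\sigma. \tag{1}$$

Second, a nearly shortest path cannot return to a body once it has moved well away from it.

**Lemma 4.** *No free path from $s$ to $t$ of length at most $d(s,t)+3\kappa$ touches a body both before and after a clear point.*

**Proof.** Suppose it touches $K$ in this way. Let $\ell\le2D$ be the length of the part between the two contacts, and let $\pi$ map each point to the nearest point of $K$. By convexity,
$$|p-q|^2\ge|\pi p-\pi q|^2+|(p-\pi p)-(q-\pi q)|^2 .$$
The image of this part under $\pi$ lies on the boundary of $K$. It is a free path with the same ends, of length $\ell'$, say. The vector $p-\pi p$ starts and ends at zero and reaches norm $\sigma$, so it traces a curve of length at least $2\sigma$. Minkowski's inequality gives $\ell^2\ge\ell'^2+4\sigma^2$. Thus the projection saves $\ell-\ell'\ge\sigma^2/D=4\kappa$, which is impossible. □

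Third, distances are stable under small motions.

**Lemma 5.** *Suppose each body undergoes a rigid motion that displaces no point of $V$ by more than $\eta\le\sigma/4$. Let points on the boundaries of the bodies move with them, and let clear points stay fixed. Then the distance $d$ between any two such points changes by at most $2\eta D/\sigma$.*

**Proof.** Let $g_K$ be the motion of $K$, and put
$$\Phi(p)=p+\sum_K\max\{0,\,1-\operatorname{dist}(p,K)/\sigma\}\,(g_Kp-p).$$
The terms have disjoint supports inside $V$, and the linear part of $g_K-\mathrm{id}$ has norm at most $\eta/2$. So $\Phi-\mathrm{id}$ has Lipschitz constant at most $2\eta/\sigma\le1/2$. Hence $\Phi$ is a homeomorphism of space. It carries the old scene to the new one, fixes the clear points, and multiplies lengths by factors between $1-2\eta/\sigma$ and $1+2\eta/\sigma$. □

We come to the main lemma.

**Lemma 6.** *Fix $a,b\in V$ with $|a-b|\ge\sigma/2$, and fix $\Delta>0$. Let $E$ be the set of scenes in $\Omega'$ in which $a$ and $b$ are clear and*
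$$d(s,a)+d(a,b)+d(b,t)\le d(s,t)+\Delta .$$
*Then $\nu(E)=O(k^{14}\sigma^{-14}\Delta^2)$.*

**Proof.** We may assume $\Delta\le\kappa$, since otherwise the bound is trivial. Write $(p_0,p_1,p_2,p_3)=(s,a,b,t)$, and call the trip from $p_{i-1}$ to $p_i$ *stage* $i$. The *slack* of a body $K$ in stage $i$ is the extra cost of touching it:
$$e_i(K)=\min_{q\in\partial K}\big(d(p_{i-1},q)+d(q,p_i)\big)-d(p_{i-1},p_i).$$
By Lemma 4, in a scene of $E$ no body has slack at most $\kappa$ in two different stages.

*Choosing the bodies to rotate.* Let $\mu=\kappa/k$. Since $e_1(s)=0$, one of the $k$ intervals $(j\mu,(j+1)\mu]$, $0\le j<k$, contains no value of $e_1$. Likewise one of them, with index $j'$, contains no value of $e_3$. Divide $E$ into $k^2$ measurable parts according to the least such $j$ and $j'$, and fix one part $E_0$. For a scene $x\in E_0$ put
$$A=\{K:e_1(K)\le j\mu\},\qquad A'=\{K:e_3(K)\le j'\mu\}.$$
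These sets are disjoint, with $s\in A$ and $t\in A'$.

Let $\rho=\mu\sigma/(100D)$. Given rotations $R,R'$ of angle at most $\rho$, obtain the scene $x'=\Psi_{R,R'}(x)$ by rotating the bodies of $A$ about $a$ by $R$, and those of $A'$ about $b$ by $R'$. No point of $V$ moves by more than $4\rho\le\sigma/(2k)$, so $x'\in\Omega''$.

*The map $\Psi_{R,R'}$ preserves the measure of $E_0$.* By Lemma 5, every slack changes by at most $24\rho D/\sigma<\mu/4$. So $A$ can be recognized in $x'$, as the set of bodies with $e_1<(j+\frac12)\mu$, and similarly for $A'$. Thus $\Psi_{R,R'}$ is one-to-one on $E_0$. On each of the finitely many subsets where $A$ and $A'$ are constant, it applies fixed rigid motions to the bodies. Therefore
$$\nu(\Psi_{R,R'}(E_0))=\nu(E_0). \tag{2}$$

*The shortest paths of each stage move rigidly.* Let $G_1$ be the rotation about $a$, $G_2$ the identity, and $G_3$ the rotation about $b$. A body that is not moved by $G_i$ has $e_i>\mu$ in $x$, and hence $e_i>\mu/2$ in $x'$. In either scene, a shortest path of stage $i$ stays at least $\mu/4$ from such a body. Otherwise a detour to the body and back would cost less than $\mu/2$.

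Since $8\rho<\mu/4$, the motion $G_i$ takes each shortest path of stage $i$ in $x$ to a free path in $x'$. In the same way, $G_i^{-1}$ takes each shortest path of stage $i$ in $x'$ to a free path in $x$. So the two minimum lengths are equal, and all these images are shortest paths.

*Few rotations lead to a given scene.* Fix a scene $x'$ in some image, and fix one shortest path for each of its stages. Let $v,w$ be the directions of arrival at and departure from $a$, and let $v',w'$ be those at $b$. Suppose $x'=\Psi_{R,R'}(x)$ with $x\in E_0$. Moving the three paths back gives a path in $x$ of length at most $d(s,t)+\Delta$. By (1),
$$|R^{-1}v-w|\le\theta,\qquad |v'-R'^{-1}w'|\le\theta,\qquad\text{where }\theta^2=8\Delta/\sigma .$$
For a uniformly random rotation $R$, the vector $R^{-1}v$ is uniform on the sphere, so the first condition has probability $O(\theta^2)$. Given this vector, $R$ is determined up to a uniform turn about $v$. Only a fraction $O(\rho)$ of these turns give $R$ an angle at most $\rho$. The same holds for $R'$. So the pairs $(R,R')$ with $x'\in\Psi_{R,R'}(E_0)$ have measure $O(\rho^2\theta^4)$.

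All pairs of rotations of angle at most $\rho$ have measure $\Theta(\rho^6)$. Integrating (2) over them and exchanging the order of integration, we obtain
$$\nu(E_0)=O(\theta^4/\rho^4)\,\nu(\Omega''). \tag{3}$$
Since $\rho=\Theta(\sigma^3/k^3)$, summing over the $k^2$ parts proves the lemma. □

We record a refinement for Section 3.

*Remark.* Let $\Delta\le\kappa$. Restrict $E$ to the scenes in which a given obstacle $K$ has $e_2(K)\le\kappa$, and the motion of $K$ lies in a given measurable set $Z$. Then $K\notin A\cup A'$, so $\Psi_{R,R'}$ does not move it. Hence $\Omega''$ in (3) can be replaced by its subset on which the motion of $K$ lies in $Z$, and the bound of Lemma 6 is multiplied by the measure of that subset.

**Theorem 1.** *Let $k$ bodies as above, with $n$ elements, lie in the unit ball at least $20\sigma$ apart, and let them be perturbed by random rigid motions of size $\sigma$. For any $0<\varepsilon<1$, the algorithm finds a free path of length at most $(1+\varepsilon)d(s,t)$ in expected time*
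$$O\big(k^{16}\sigma^{-20}L\,(n\log n+L)\big),\qquad L=\log\frac{k}{\sigma\varepsilon}.$$

**Proof.** After $O(L)$ rounds we have $\Delta_h\le\varepsilon\sigma\le\varepsilon\, d(s,t)$, and Lemma 3 gives the required path. The first list has $O(\sigma^{-6})$ pairs. In any round there are $O(\sigma^{-2}h^{-4})$ possible pairs. By Lemmas 3 and 6, each is kept with probability
$$O(k^{14}\sigma^{-14}\Delta_h^2)=O(k^{16}\sigma^{-18}h^4).$$
The powers of $h$ cancel, so every list has expected size $O(k^{16}\sigma^{-20})$. Each pair costs $O(n\log n)$ for Lemma 1 and $O(L)$ for Dijkstra's algorithm. □

The proof applies equally to a scene drawn from any subset of $\Omega'$ of measure one.

## 3. The exact solution

The *edge sequence* of a path is the list of open edges and vertices at which it bends. A shortest path has $O(n)$ bends. So whether $d(s,t)\le T$, and whether some shortest path has a given edge sequence, are first-order questions about $O(n)$ real variables with a bounded number of quantifier alternations. By [14], we can answer the first and find an optimal edge sequence in $2^{n^{O(1)}}$ operations. We shall need this slow method only with very small probability.

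Run the algorithm until $\Delta=\Delta_h\le2^{-r}$, where $r$ is a sufficiently large polynomial in $n$ and $1/\sigma$. Let $Q=(s,a_1,\dots,a_m,t)$ be the shortest chain of the last round, and put $\gamma=\Delta^{1/5}$. The notation $O^*$ hides polynomial factors in $n$ and $1/\sigma$ that do not depend on $r$.

**Lemma 7.** *For any fixed $T$, the probability that $|d(s,t)-T|\le\Delta$ is $O(\Delta/\sigma)$.*

**Proof.** Fix all bodies except $t$, which is uniform in a ball of radius $\sigma$. The last $10\sigma$ of a shortest path is straight, with some direction $\tau$. One of the six axis directions $e$ has $\tau\cdot e\ge1/\sqrt3$; call such an $e$ a *type* of $t$. Redirecting the last $10\sigma$ gives, for $0\le\lambda\le2\sigma$,
$$d(s,t-\lambda e)\le d(s,t)-\frac{\lambda}{\sqrt3}+\frac{\lambda^2}{20\sigma}\le d(s,t)-\frac\lambda3 .$$
So on a line parallel to $e$, the points of type $e$ with $|d(s,t)-T|\le\Delta$ lie in an interval of length $6\Delta$. Integrate over these lines and sum over the types. □

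For the edge sequence we apply two tests to $Q$. The first certifies that the shortest path stays close to $Q$.

Regard a chain as a path, with one shortest path, or *leg*, for each arc. Call the chain *tight* if its length is at most $d(s,t)+\Delta$. Then $Q$ is tight, and so is any shortest path $P$ when cut as in Lemma 2. A tight chain has $O(D/\sigma)$ legs.

A leg is *near* a body $K$ if it comes within $\kappa/4$ of it. By the definition of an arc and locality, it then lies within $6\sigma$ of $K$, and so is near no other body. By Lemma 4, at most one leg of a tight chain is near $K$.

To a point $p$ of a path with unit direction $\tau$ we attach the vector $M=(\tau,\,p\times\tau)$. It is constant along a segment, and determines the oriented line of that segment. For a tight chain $Q$, let $W_K(Q)$ be the value of $M$ at the start of the leg near $K$, minus its value at the end of that leg. Omit the first term if $K=s$ and the second if $K=t$. If no leg is near $K$, put $W_K(Q)=0$.

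Write $f(x)$ for $d(s,t)$ in the scene $x$, and let $\delta=\sqrt\Delta$. Choose a body $K$ and one of six basic motions: translation along, or rotation about, a coordinate axis. Let $x^\pm$ be obtained by moving $K$ in this way by $\pm\delta$, and put
$$S(x)=2f(x)-f(x^+)-f(x^-).$$
Each $x^\pm$ is drawn from a subset of $\Omega'$ of measure one. So we can compute all $6k$ values of $S$, to within $2\Delta$, in expected polynomial time.

*Test 1.* Check that all the computed values are at most $2\Delta^{3/4}$.

**Lemma 8.** *Test 1 fails with probability $O^*(\Delta^{1/4})$. If it succeeds, then $|W_K(P)-W_K(Q)|=O^*(\Delta^{1/4})$ for all tight chains $P,Q$ and all bodies $K$.*

**Proof.** Fix $K$ and a basic motion, with velocity field $\omega$. The number $\tau\cdot\omega(p)$ is one coordinate of $M$. Let $w(Q)$ be the same coordinate of $W_K(Q)$.

Move the leg near $K$, if there is one, together with $K$. Reconnect it by redirecting the adjoining straight pieces of length $\sigma/2$. The result is a free path in $x^\pm$. By (1), the directions of these pieces differ from the end directions of the leg by $O^*(\delta)$. Expanding their lengths to first order gives
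$$f(x^\pm)\le f(x)\pm\delta\,w(Q)+O^*(\Delta).$$
Use one sign for $P$ and the other for $Q$, and add. This yields
$$\delta\,|w(P)-w(Q)|\le S(x)+O^*(\Delta),$$
which proves the second claim. It also shows that $S\ge-O^*(\Delta)$.

Now $S(x)=F(x^-)-F(x)$, where $F(x)=f(x^+)-f(x)$. By Lemma 5, $|F|=O^*(\delta)$. The scenes $x$ and $x^-$ are uniform in two sets whose symmetric difference has measure $O(\delta/\sigma)$. So the expectation of $S$ is $O^*(\delta^2)=O^*(\Delta)$. Markov's inequality, applied to $S$ minus its lower bound, shows that $S>\Delta^{3/4}$ with probability $O^*(\Delta^{1/4})$. □

**Lemma 9.** *If Test 1 succeeds, every shortest path $P$ contains, in order, points $z_1,\dots,z_m$ with $|z_i-a_i|\le\gamma/2$. The pieces of $P$ that correspond to legs of $Q$ near no obstacle are straight.*

**Proof.** We show by induction that $z_i\approx a_i$, and that the values of $M$ on $P$ at $z_i$ and on $Q$ at $a_i$ are also close. Here $\approx$ allows an error of $C^i\,O^*(\Delta^{1/4})$, with $C$ an absolute constant. Since $m=O(D/\sigma)$, our choice of $r$ makes all these errors less than $\gamma/2$, and negligible compared with $\kappa$. By (1), the jumps of $M$ at the points $a_i$ are within the allowed error. We start with $z_0=a_0=s$, where Lemma 8 for $K=s$ matches the directions.

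Consider the leg from $a=a_i$ to $b=a_{i+1}$, with $i<m$, and write $z=z_i$. If it is near no obstacle, it is a segment that stays $\kappa/4$ away from the obstacles and from $t$. Then $P$ continues straight beside it, which gives $z_{i+1}$.

Suppose the leg is near an obstacle $K$. The path $P$ does not touch $K$ before $z$. Otherwise we could follow $P$ to $z$, step to $a$, and follow $Q$ with a short detour to $K$, contrary to Lemma 4. If $P$ touches $K$ after $z$, let $p$ be its last point of contact; by locality, $P$ bends only on $K$ between $z$ and $p$. If $P$ never touches $K$, let $p=z$, and note that $W_K(P)=0$. In both cases the oriented line $\ell$ on which $P$ leaves $p$ has
$$M=M_P(z)-W_K(P)\approx M_Q(a)-W_K(Q)=M_Q(b),$$
with $M_Q$ evaluated on the leg. So $\ell$ contains a point $b'\approx b$, and has nearly the direction of the last segment of the leg.

It remains to see that $P$ reaches $b'$. The points of $\ell$ within $\sigma/4$ of $K$ form an interval $I$. It does not contain $b'$, because $b$ is clear. The first and last segments of the leg each contain a point within $\kappa/4$ of $K$. From the last segment, $I$ has a point behind $b'$, and hence all of $I$ is behind $b'$. Also, $I$ has a point at or ahead of $p$. This is $p$ itself if $P$ touches $K$, and otherwise it is supplied by the first segment. Thus $b'$ is ahead of $p$. The segment $pb'$ lies within $7\sigma$ of $K$ and meets no other body, so $P$ follows it. Put $z_{i+1}=b'$.

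Finally, $z_m$ is within $7\sigma$ of $t$, so the last piece of $P$ is straight. □

The second test concerns one obstacle $K$ at a time. A shortest path around $K$ is either a segment, or consists of a segment, a shortest path on the surface, and another segment. A set of polynomial size containing all sequences of edges crossed by shortest paths on the surface can be computed in polynomial time [1]. Given such a sequence and the two ends of the surface part, that part is a straight line in the unfolded faces. So the candidate paths form polynomially many families, each with a bounded number of real parameters.

For an edge sequence $w$, let $Y_w\subset\mathbb R^6$ be the set of pairs joined by a shortest path around $K$ with edge sequence $w$. Only polynomially many $Y_w$ are nonempty. Each is defined by a first-order formula with a bounded number of variables and polynomially many polynomials of bounded degree. Quantifier elimination takes polynomial time for such formulas [14]. Hence we can test in polynomial time whether a ball lies in $Y_w$. It also follows that the boundaries of all the $Y_w$ lie in an algebraic hypersurface $H_K$ of polynomial degree. We fix $H_K$ once, and let it move with $K$.

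*Test 2.* For each leg $(a,b)$ of $Q$ near an obstacle, with edge sequence $w$, check that the ball of radius $\gamma$ about $(a,b)$ lies in $Y_w$.

**Lemma 10.** *Test 2 fails with probability $O^*(\gamma)$.*

**Proof.** If it fails, there are an obstacle $K$ and a kept pair $(a,b)$ of the last round such that $e_2(K)\le\kappa/2$ and $(a,b)$ is within $\gamma$ of $H_K$. For fixed $(a,b)$, the last condition depends only on the motion of $K$. By Lemma 3 and the Remark, the probability is at most
$$O^*(h^4)\sum_K\sum_{(a,b)}\nu\{x\in\Omega'':\operatorname{dist}((a,b),H_K)\le\gamma\}.$$
Since $h\le\gamma$, we may replace $h^4\sum_{(a,b)}$ by an integral, provided we replace $\gamma$ by $2\gamma$. The integral is over pairs of points of the grid planes, in a bounded region, with $|a-b|\ge\sigma/4$.

Put $\lambda=|a-b|$. In coordinates attached to $K$, the pair is $(p,\,p+\lambda v)$ with $|v|=1$. As the motion of $K$ varies, $\nu$ gives $(p,v)$ a density $O^*(1)$ on a bounded set. For fixed $a$, the points of a plane at distance between $\lambda$ and $\lambda+d\lambda$ from $a$ have area at most $2\pi\lambda\,d\lambda$. The volume element of $\mathbb R^6$ is $\lambda^2\,d\lambda\,dv\,dp$, and $\lambda\ge\sigma/4$. So the integral is at most $O^*(1)$ times the volume of the $2\gamma$-neighborhood of $H_K$ in a bounded region.

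In a ball of bounded radius and dimension, the $\gamma$-neighborhood of a hypersurface of degree $g$ has volume $O(g\gamma)$ when $g\gamma\le1$ [20]. The lemma follows. □

**Theorem 2.** *Under the hypotheses of Theorem 1, we can find the edge sequence of a shortest path from $s$ to $t$, and decide whether $d(s,t)\le T$ for any $T$ chosen independently of the perturbation, in expected time polynomial in $n$ and $1/\sigma$. The answers are always correct.*

**Proof.** We know that $U-\Delta\le d(s,t)\le U$. This settles the comparison with $T$ except in the event of Lemma 7.

Suppose both tests succeed, and cut a shortest path as in Lemma 9. Consider a piece that corresponds to a leg near an obstacle. By Test 2 and locality, it can be replaced by a shortest path having the edge sequence of that leg. The other pieces are straight. So the edge sequences of the legs of $Q$, taken in order, form the edge sequence of a shortest path.

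In all other cases we use the slow method. By Lemmas 7, 8 and 10 this happens with probability $O^*(2^{-r/5})$. For a large enough polynomial $r$, its expected cost is $O(1)$. □

## 4. The unperturbed problem

The construction of Canny and Reif uses exponentially narrow passages. One might therefore suspect that separation alone makes our scenes easy. We show that it does not.

Let $w_1,\dots,w_N$ be positive integers with sum $W$. The NP-complete problem PARTITION asks whether $\sum\pm w_i=0$ for some choice of signs. Put
$$\alpha=\frac1{8NW},\qquad\beta=\frac{\alpha^2}{8N},\qquad J_0=2(1-\alpha^2)\sum_i w_i^2,\qquad c_i=\big(1,\,-(-1)^i\alpha\big).$$
For points $q_j=(x_j,y_j)$ of the plane, $0\le j\le2N$, let $J(q)=\sum_j|q_j-q_{j-1}|^2$. Consider the constraints
$$q_0=q_{2N}=0,\qquad |x_{2i-1}|\ge w_i\ \ (1\le i\le N),\qquad c_i\cdot q_{2i}\ge0\ \ (0<i<N). \tag{4}$$

**Lemma 11.** *Subject to (4) and to $c_i\cdot q_{2i}=0$ for all $i$, the minimum of $J$ is at most $J_0+\beta$ if a partition exists, and at least $J_0+4\beta$ otherwise.*

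**Proof.** It is best to take each $y_{2i-1}$ midway between its neighbors. Put $\xi_i=(-1)^ix_{2i-1}$ and $\eta_i=y_{2i}-y_{2i-2}$, and let $\bar\xi$ be the mean of the $\xi_i$. Using $\sum\eta_i=0$, we get
$$
\begin{aligned}
J&=\sum\big(2\xi_i^2-2\alpha\xi_i\eta_i+\tfrac12\eta_i^2\big)+2\alpha^2\sum y_{2i}^2\\
&=2(1-\alpha^2)\sum\xi_i^2+\frac{2\alpha^2}{N}\Big(\sum\xi_i\Big)^2+\frac12\sum\big(\eta_i-2\alpha(\xi_i-\bar\xi)\big)^2+2\alpha^2\sum y_{2i}^2 .
\end{aligned}
$$
Given a partition, take $\xi_i=\pm w_i$ with sum zero, and $\eta_i=2\alpha\xi_i$. Then $|y_{2i}|\le2\alpha W$, so $J\le J_0+8N\alpha^4W^2=J_0+\beta$.

Suppose there is no partition. If $\sum(|\xi_i|-w_i)\ge\frac12$, the first term alone exceeds $J_0+1$. Otherwise $|\sum\xi_i|\ge\frac12$, and the first two terms give $J\ge J_0+4\beta$. □

**Theorem 3.** *It is NP-hard to decide whether $d(s,t)\le T$ for $k$ convex bodies in the unit ball, with rational coordinates and a bounded number of faces each, that are at least $1/(15k)$ apart.*

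**Proof.** Let $F$ be a large integer. Define points $b_j$ of the plane by $b_0=b_1=0$, and by requiring $b_{j+1}-2b_j+b_{j-1}$ to be $-Fc_i$ for $j=2i$ and zero for odd $j$. Summation by parts gives, for $q$ satisfying (4),
$$J(b+q)=J(b)+J(q)+2F\sum c_i\cdot q_{2i}.$$
Put $J_1=J(b)+J_0$. If a partition exists, some such $q$ has $J(b+q)\le J_1+\beta$.

Conversely, suppose $J(b+q)\le J_1+3\beta$. Then $J(q)\le J_0+3\beta$ and $0\le c_i\cdot q_{2i}\le(J_0+1)/(2F)$. For a suitable $F$ with polynomially many bits, adjusting each $x_{2i}$ so that $c_i\cdot q_{2i}=0$ changes $J(q)$ by less than $\beta$. By Lemma 11, a partition exists.

Now let $\lambda,\zeta>0$ be small, and put $s=(\lambda b_0,0)$ and $t=(\lambda b_{2N},2N)$. For $0<j<2N$, take the points $\lambda(b_j+q_j)$ of the square $[-10N,10N]^2$ for which $q_j$ violates its constraint in (4). They form the part of the square inside a strip or a half-plane. The $j$th obstacle is the closure of this set times $[j-\zeta,\,j+\zeta]$.

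Any $q$ satisfying (4) gives a free path, passing each obstacle vertically, of length at most
$$2N+\tfrac12\lambda^2J(b+q)+4N\zeta .$$
A free path of length below $2N+1$ cannot reach the sides of the square. Its first crossings of the heights $j$ therefore give a $q$ satisfying (4), and its length is at least
$$2N-1+\sqrt{1+\lambda^2J(b+q)} .$$
Choose $\lambda$, and then $\zeta$, small enough; polynomially many bits suffice. Then a partition exists if and only if
$$d(s,t)\le 2N+\tfrac12\lambda^2(J_1+2\beta).$$
The $k=2N+1$ bodies are at least $1/2$ apart and lie in a ball of radius $15N$. Scaling completes the proof. □

## 5. Discussion

Theorems 2 and 3 concern the same scenes, with $\sigma=1/(300k)$. The hard instances encode their data in exponentially precise relative positions. Misplacing the bodies at random by this amount, or by any smaller inverse-polynomial amount, makes the expected running time polynomial. This supports the confidence in subdivision expressed in [12]: once hopeless parts are discarded, each further digit costs only polynomial expected work.

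Our exponents are large, and we make no claim of practicality. Most of the loss comes from the very small angle $\rho$ in Lemma 6. That angle belongs to the analysis only, and the algorithm of Section 2 does not use it.

The bound on the size of the lists does not use the flatness of the faces. It holds for arbitrary separated convex bodies, such as balls, and only Lemma 1 has to be replaced by a routine for a single body. We do use the rotations, and also the perturbation of both endpoints. We do not know whether translating the obstacles alone is enough.

The main question left open concerns nonconvex polyhedra. Rigid motions are not the right perturbation there, since a single obstacle can contain an entire hard construction. It is natural to perturb each vertex independently instead. Our proof does not extend to this model, because one vertex may control edges on both sides of a hinge. We conjecture that the smoothed complexity is nevertheless polynomial.

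## References

[1] P.K. Agarwal, B. Aronov, J. O'Rourke and C.A. Schevon, Star unfolding of a polytope with applications, SIAM J. Comput. 26 (1997) 1689–1713.

[2] P.K. Agarwal, R. Sharathkumar and H. Yu, Approximate Euclidean shortest paths amid convex obstacles, Proc. 20th SODA (2009) 283–292.

[3] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[4] D. Burago, D. Grigoriev and A. Slissenko, Approximating shortest path for the skew lines problem in time doubly logarithmic in 1/epsilon, Theoret. Comput. Sci. 315 (2004) 371–404.

[5] J. Canny and J.H. Reif, New lower bound techniques for robot motion planning problems, Proc. 28th FOCS (1987) 49–60.

[6] J. Choi, J. Sellen and C.-K. Yap, Approximate Euclidean shortest paths in 3-space, Internat. J. Comput. Geom. Appl. 7 (1997) 271–295.

[7] K.L. Clarkson, Approximation algorithms for shortest path motion planning, Proc. 19th STOC (1987) 56–65.

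[8] S. Kisfaludi-Bak and L. Theocharous, Realizing metric spaces with convex obstacles, arXiv:2509.14709, 2025.

[9] N. Madras and A.D. Sokal, The pivot algorithm: a highly efficient Monte Carlo method for the self-avoiding walk, J. Statist. Phys. 50 (1988) 109–186.

[10] J.S.B. Mitchell and M. Sharir, New results on shortest paths in three dimensions, Proc. 20th SoCG (2004) 124–133.

[11] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[12] C.H. Papadimitriou, An algorithm for shortest-path motion in three dimensions, Inform. Process. Lett. 20 (1985) 259–263.

[13] J.H. Reif and J.A. Storer, A single-exponential upper bound for finding shortest paths in three dimensions, J. ACM 41 (1994) 1013–1019.

[14] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, J. Symbolic Comput. 13 (1992) 255–352.

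[15] Y. Schreiber and M. Sharir, An optimal-time algorithm for shortest paths on a convex polytope in three dimensions, Discrete Comput. Geom. 39 (2008) 500–579.

[16] J. Sellen, J. Choi and C.-K. Yap, Precision-sensitive Euclidean shortest path in 3-space, SIAM J. Comput. 29 (2000) 1577–1595.

[17] M. Sharir, On shortest paths amidst convex polyhedra, SIAM J. Comput. 16 (1987) 561–572.

[18] M. Sharir and A. Schorr, On shortest paths in polyhedral spaces, SIAM J. Comput. 15 (1986) 193–215.

[19] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[20] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, Pacific J. Math. 159 (1993) 177–184.
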